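\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb E}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Hel}{\mathrm{Hel}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\La}{L_{\mathrm{alg}}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{The Minimax Regret of Online Learning from Peer Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies prediction with expert advice when the outcomes are never revealed and the only feedback is a reference answer supplied by peers. Liu and Helmbold bounded the regret under a sufficient condition called peer calibration. We remove the condition and determine the optimal regret. Each bounded loss, together with a model of how references relate to outcomes, defines a concave function $\Psi$ through a one-round problem. With $N$ experts and $T$ rounds, the minimax regret is at most $T\,\Psi(\ln N/T)$. When nothing is assumed about the quality of the experts, we prove that this bound is tight up to a constant factor for all $T$ and $N$. The factor tends to $1$ as $N$ grows, uniformly over horizons, losses and models. We then derive leading constants for known error rates and the optimal competitive ratio for unknown, time-varying ones.
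\end{abstract}

\section{Introduction}

A learner consults $N$ experts over $T$ rounds. In round $t$, expert $i$ announces a forecast $x_{i,t}$ of an outcome $y_t$, and the learner follows one expert $a(t)$. For a loss $\ell$ with values in $[0,1]$, write
\[
L_i:=\sum_{t=1}^T\ell(x_{i,t},y_t),\qquad \La:=\sum_{t=1}^T\ell(x_{a(t),t},y_t),\qquad R_T:=\La-\min_iL_i .
\]
The learner wants small regret but never sees $y_t$. It sees only a \emph{reference answer} $\hat y_t$, such as the vote of a group of peers. This is the situation in crowdsourcing without gold labels, and in forecasting events that are resolved years later.

Liu and Helmbold \cite{LH} proposed running a standard algorithm on a fixed peer score $s(x_{i,t},\hat y_t)$. Their main theorem \cite[Theorem 3]{LH} assumes that the score is ``$\psi$-compatible'' with the loss. At any fixed confidence level it gives
\begin{equation}\label{eq:LH}
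R_T\le T\,\psi^{-1}\Bigl(O\bigl(\sqrt{\ln N/T}\bigr)\Bigr)+O(\sqrt T).
\end{equation}
This leaves three questions:
\begin{itemize}
\item Is a compatible score needed for sublinear regret?
\item When one exists, how far is \eqref{eq:LH} from optimal?
\item When none exists, what can still be achieved?
\end{itemize}

\paragraph{Contributions and Outline:}
Section~\ref{sec:main} replaces the assumed function $\psi$ by a \emph{calibration curve} $\Psi$, which is defined for every loss and every model of the references. Our main result (Theorem~\ref{thm:main}) is that, with unrestricted experts, the minimax expected regret equals
\[
(1-o(1))\;T\,\Psi\Bigl(\frac{\ln N}{T}\Bigr)\qquad\text{as }N\to\infty .
\]
The $o(1)$ is bounded in terms of $N$ and the numbers of possible outcomes and reference answers alone. The theorem also gives a constant-factor version for every $N\ge2$ and a high-probability bound on $R_T$. We then recover \eqref{eq:LH}, and show that for binary outcomes and unrestricted experts a compatible score is necessary, apart from trivial cases.

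Section~\ref{sec:square} treats the square loss. It gives the leading constant under asymmetric noise, and a setting where the square root inside $\psi^{-1}$ in \eqref{eq:LH} can be removed. Section~\ref{sec:unknown} lets the error rate vary arbitrarily below a known bound $\eta$. For binary forecasts the optimal competitive ratio is exactly $(1-\eta)/(1-2\eta)$, whereas the ratio in \cite{LH} exceeds $3+2/(1-2\eta)$. That section also removes a logarithmic factor from a bound of Wu, Grama and Szpankowski \cite{WGS}. The Appendix contains the proofs.

\paragraph{Related work:}
With true labels as feedback, the asymptotically optimal regret is $\sqrt{(T/2)\ln N}$ \cite{CB}. Weissman and Merhav studied expert advice under noise \cite{WM01} and connected competitive prediction with rate-distortion theory \cite{WM03}. Resler and Mansour \cite{RM} proved that the regret has order $\sqrt{T\ln N}/(1-2\eta)$ when losses are flipped at a constant rate $\eta$, and that it can be linear when the rates vary unobserved. Bhatt and Kostina \cite{BK} give bounds for other noise channels. The case of a perfect expert is treated in \cite{BPS,WGS}. In batch learning, noise-corrected losses appear in \cite{NDRT}, and Blanc \cite{Blanc} recently found the optimal error for several kinds of adversarial noise.

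The closest general results concern partial monitoring. Building on the information ratio of Russo and Van Roy \cite{RV}, Lattimore and Gy\"orgy \cite{LG} introduced exploration by optimization; see also \cite{XZ}. Foster, Rakhlin, Sekhari and Sridharan \cite{FRSS} gave a high-probability version. Our upper bound adapts this method, and the principle behind it is theirs. Our main contribution is the converse. The lower bound of \cite{FRSS} requires observed rewards and uses a localized complexity measure. Lattimore \cite{Lat} allows unobserved losses and determines the exponent of $T$ for a fixed game, up to subpolynomial factors. In the narrower setting of peer feedback, we match the joint dependence on $T$, $N$ and the model, including the leading constant.

The converse borrows random codebooks from channel resolvability \cite{HV} and interval splitting from random variate generation \cite{KY}. Information constraints of a similar kind describe the attainable payoffs in some repeated games \cite{GHN}.

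\section{Peer Feedback Framework and Main Result}\label{sec:main}

We first describe the model and define the curve. We then build a learner and an adversary from it, and combine them in the main theorem.

\subsection{Preliminaries}

\paragraph{Prediction model}
Outcomes lie in a finite set $\mathcal Y$ and reference answers in a finite set $\mathcal B$. Put $n:=|\mathcal Y|+|\mathcal B|$, so that $n=4$ in the binary setting of \cite{LH}. Forecasts lie in an arbitrary set $\mathcal X$, and $\ell:\mathcal X\times\mathcal Y\to[0,1]$ is arbitrary. A \emph{state} $z=(p,q)$ consists of a law $p$ on $\mathcal Y$ and a law $q$ on $\mathcal B$. We write $\ell(x,p):=\E_{y\sim p}\ell(x,y)$, and identify a law on $\{0,1\}$ with its mean. Round $t$ has three steps:
\begin{itemize}
\item Using the past and its private randomness, nature picks the forecasts $x_{1,t},\dots,x_{N,t}$ and a hidden state $z_t=(p_t,q_t)$.
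\item The learner sees the forecasts and draws $a(t)$ from a distribution $\pi_t$ on the experts.
\item Independently of that draw, $y_t\sim p_t$ and $\hat y_t\sim q_t$ are generated with any coupling. Only $\hat y_t$ is revealed.
\end{itemize}
As in the analysis of \cite{LH}, $q_t$ is the law of the reference answer given the forecasts being scored.

\paragraph{Peer models}
A \emph{peer model}, known to the learner, assigns a nonempty compact convex set of states $K(x)$ to each forecast $x$. Before play, nature secretly fixes a \emph{benchmark} expert $i^*$. It must keep $z_t\in K(x_{i^*,t})$ in every round. Convexity reflects nature's ability to randomize. The minimax regret is
\[
V(T,N):=\inf_{\text{learner}}\ \sup_{\text{nature}}\ \E[\La-L_{i^*}].
\]
Lower bounds on $V$ also apply to $\E R_T$.

The model is \emph{agnostic} if $K(x)=K$ does not depend on $x$. It then restricts only the relation between references and outcomes, and every expert is a valid benchmark. For example, symmetric noise at rate $\eta$ is $K=\{(p,\eta+(1-2\eta)p):p\in[0,1]\}$. Dependence on $x$ expresses promises such as ``some expert is always right''.

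\subsection{The calibration curve}

\begin{definition}
A \underline{panel} $\nu$ is a finite list of members $(x_j,z_j)$, where $z_j=(p_j,q_j)$, with positive weights $u_j$ summing to one. Let $\bar z=(\bar p,\bar q):=\sum_ju_jz_j$. The \underline{gap} and the \underline{information} of $\nu$ are
\[
G(\nu):=\min_a\ell(x_a,\bar p)-\sum_ju_j\,\ell(x_j,p_j),\qquad I(\nu):=\sum_ju_j\,\KL(q_j\|\bar q),
\]
where $a$ ranges over the members. The panel is \underline{admissible} if $z_j\in K(x_j)$ for all $j$.
\end{definition}

Suppose that the benchmark is member $j$ with probability $u_j$. Then $G$ is the regret that cannot be avoided in one round, and $I$ is what the reference answer reveals about $j$.

\begin{definition}
The \underline{calibration curve} is
\[
\Psi(r):=\sup\{\E\,G(\nu):\ \E\,I(\nu)\le r\},\qquad r\ge0,
\]
where $\nu$ ranges over random admissible panels taking finitely many values.
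\end{definition}

Random panels can be mixed, and a one-member panel has $G=I=0$. This gives the following.

\paragraph{Fact 1} $\Psi$ is concave and nondecreasing, with values in $[0,1]$. In particular it is continuous on $(0,\infty)$, and $\Psi(\lambda r)\ge\lambda\Psi(r)$ for $\lambda\in[0,1]$.

\subsection{Optimized peer scores}

Our learner chooses new peer scores in each round, by exploration by optimization \cite{LG,FRSS}. We include a parameter $c\ge1$ for competitive ratios and a parameter $\alpha\in[0,1)$ for tail bounds. The basic case is $c=1$, $\alpha=0$.

Let $G_c$ be $G$ with its second term multiplied by $c$. For $\alpha>0$ and $s:\mathcal B\to\mathbb R$, put
\[
D_{1-\alpha}(q\|q'):=-\frac1\alpha\ln\sum_bq(b)^{1-\alpha}q'(b)^\alpha,\qquad M_\alpha(s,q):=\frac1\alpha\ln\sum_bq(b)e^{\alpha s(b)} .
\]
For $\alpha=0$ use the limits $D_1=\KL$ and $M_0(s,q)=\sum_bq(b)s(b)$. Let $I_\alpha(\nu):=\sum_ju_jD_{1-\alpha}(q_j\|\bar q)$, so that $I_0=I$.

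In round $t$ the learner is given compact convex sets of states $K_{1,t},\dots,K_{N,t}$, not all empty. In a peer model, $K_{i,t}=K(x_{i,t})$.

\paragraph{Mechanism 1} Given $\beta\ge0$ and a tolerance $\eps>0$, start from $w_{i,1}=1/N$. In round $t$:
\begin{enumerate}
\item Consider distributions $\pi$ on the experts and scores $s_1,\dots,s_N:\mathcal B\to\mathbb R$ such that $\sum_iw_{i,t}e^{-s_i(b)}\le1$ for every $b$. Among them choose $\pi_t$ and $(s_{i,t})_i$ to minimize, within $\eps/T$, the convex function
\begin{equation}\label{eq:obj}
\max_i\ \max_{(p,q)\in K_{i,t}}\Bigl[\sum_a\pi(a)\ell(x_{a,t},p)-c\,\ell(x_{i,t},p)+\beta M_\alpha(s_i,q)\Bigr].
\end{equation}
\item Draw $a(t)\sim\pi_t$, observe $\hat y_t$, and set $w_{i,t+1}=w_{i,t}\,e^{-s_{i,t}(\hat y_t)}$.
\end{enumerate}

Write $\Delta_{i,t}:=\sum_a\pi_t(a)\ell(x_{a,t},p_t)-c\,\ell(x_{i,t},p_t)$. Call expert $i$ \emph{valid} if $z_t\in K_{i,t}$ for all $t$.

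\begin{proposition}\label{prop:upper}
Let $\Gamma:[0,\infty)\to\mathbb R$ be concave and nondecreasing. Suppose that in each round $t$, every panel whose members have the form $(x_{i,t},z)$ with $z\in K_{i,t}$ satisfies $G_c(\nu)\le\Gamma(I_\alpha(\nu))$. Run Mechanism 1 with $\beta$ a supergradient of $\Gamma$ at the point $r$ given below.
\begin{enumerate}
\item[(a)] If $\alpha=0$ and $r=\ln N/T$, then $\E\sum_t\Delta_{i,t}\le T\Gamma(r)+\eps$ for each $i$ that is almost surely valid.
\item[(b)] If $\alpha>0$ and $r=(\ln N+\alpha^{-1}\ln(1/\delta))/T$, then for each $i$, the probability that $i$ is valid and $\sum_t\Delta_{i,t}>T\Gamma(r)+\eps$ is at most $\delta$.
\end{enumerate}
\end{proposition}

In agnostic models, using $I_{1/2}$ in place of $I$ costs only a constant factor.

\begin{lemma}\label{lem:hel}
In an agnostic model, every admissible panel satisfies $G(\nu)\le2(n+1)\,\Psi(4I_{1/2}(\nu))$.
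\end{lemma}

\subsection{From panels to adversaries}

A nearly optimal panel may have weights far below $1/N$, which $N$ equally likely experts cannot imitate. Rounding the weights causes an additive error, and this can exceed $\Psi(\ln N/T)$ when $T$ is large. The next lemma evens out the weights at a purely multiplicative cost.

Call a panel \emph{$m$-balanced} if it has $m$ members, possibly repeated, each of weight $1/m$. Call it \emph{aligned} if $\ell(x_j,p_j)\le\ell(x_a,p_j)$ for all members $a,j$. The random panels in the next three lemmas may take countably many values.

\begin{lemma}\label{lem:balance}
Let $\nu$ be an admissible panel in an agnostic model, and let $m\ge2$. There is a random admissible, aligned, $m$-balanced panel $\nu'$ with
\[
\E\,G(\nu')\ge\frac{G(\nu)}{1+n/(m-1)},\qquad \E\,I(\nu')\le I(\nu).
\]
\end{lemma}

Given a balanced panel, nature lets each expert copy a random member in each round. The benchmark then stays hidden until almost $\ln N$ nats have been revealed.

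\begin{lemma}\label{lem:code}
In any peer model, let $\nu$ be a random admissible $m$-balanced panel with $T\,\E I(\nu)\le(1-\eps)\ln N$, where $0<\eps<1$. Put
\[
\zeta:=m\exp\Bigl(-\frac{\eps^2\ln N}{16\ln(em)}\Bigr).
\]
Then $V(T,N)\ge T(\E G(\nu)-\zeta)$. If $\nu$ is always aligned, then $V(T,N)\ge(1-\zeta)\,T\,\E G(\nu)$.
\end{lemma}

For small $N$ we use a hypercube argument in the style of Assouad's lemma.

\begin{lemma}\label{lem:bits}
Let $\nu$ be a random admissible, aligned, $2$-balanced panel with $T\,\E I(\nu)\le(\ln N)/16$. Then $V(T,N)\ge T\,\E G(\nu)/2$.
\end{lemma}

\subsection{The curve determines the regret}

The pieces fit together as follows. Every admissible panel has $G\le\Psi(I)$, so Proposition~\ref{prop:upper} applies with $\Gamma=\Psi$. For the converse, take a random panel that nearly attains $\Psi$ just below $\ln N/T$. Balance it with $m\approx\ln N$, and pass the result to Lemma~\ref{lem:code}. Each step loses a factor that tends to one and does not involve $T$, $\ell$ or $K$. Lemma~\ref{lem:bits} covers small $N$, and Lemma~\ref{lem:hel} yields the tail bound.

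\begin{theorem}[Main theorem]\label{thm:main}
Fix a loss with values in $[0,1]$ and a peer model. Let $T\ge1$ and $N\ge2$.
\begin{enumerate}
\item[(a)] We have
\[
V(T,N)\le T\,\Psi\Bigl(\frac{\ln N}T\Bigr).
\]
If $T\to\infty$ and $\ln N/T\to r\in(0,\infty)$, then $V(T,N)/T\to\Psi(r)$.
\item[(b)] If the model is agnostic, then for all $T$ and $N$,
\[
V(T,N)\ge\max\Bigl\{1-\eps_N,\ \frac1{32(n+1)}\Bigr\}\;T\,\Psi\Bigl(\frac{\ln N}T\Bigr),
\]
where $\displaystyle\eps_N:=\frac{6+6\ln(2+\ln N)}{\sqrt{\ln N}}+\frac{n+1}{\ln N}$.
\item[(c)] If the model is agnostic, then for each $\delta\in(0,1)$ some learner guarantees, with probability at least $1-\delta$,
\[
R_T\le24(n+1)\,T\,\Psi\Bigl(\frac{\ln(2N/\delta)}T\Bigr)+\sqrt{2T\ln(2N/\delta)}+1 .
\]
\end{enumerate}
\end{theorem}

\subsection{Peer calibration revisited}

For a fixed score $s$, write $s(x,q):=\E_{b\sim q}s(x,b)$. Let $\psi$ be continuous, convex and strictly increasing on $\mathbb R$ or on $[0,\infty)$, with $\psi(0)=0$. Differences of the calibrating functions $f$ and $g$ of \cite{LH} are differences of expected losses and of expected scores. Their compatibility condition therefore reads
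\begin{equation}\label{eq:compat}
\psi\bigl(\ell(x_{a,t},p_t)-\ell(x_{i^*,t},p_t)\bigr)\le s(x_{a,t},q_t)-s(x_{i^*,t},q_t)\qquad\text{for all }a,t .
\end{equation}
This condition is one way to certify a bound on $G$ in terms of $I$.

\begin{corollary}\label{cor:LH}
Suppose that \eqref{eq:compat} holds and that $s$ takes values in an interval of length $\sigma$. For each $\eps>0$, some learner has $\E[\La-L_{i^*}]\le T\psi^{-1}\bigl(\sigma\sqrt{\ln N/(2T)}\bigr)+\eps$. For each $\delta\in(0,1)$, some learner has, with probability at least $1-2\delta$,
\[
\La-L_{i^*}\le T\psi^{-1}\Bigl(\frac{\sigma\sqrt{(T/2)\ln N}+\sigma\sqrt{2T\ln(1/\delta)}}T\Bigr)+\sqrt{2T\ln(1/\delta)}+\eps .
\]
\end{corollary}

This recovers \eqref{eq:LH}. When the comparator is chosen after the data are seen, a union bound replaces $\ln(1/\delta)$ by $\ln(N/\delta)$; the argument in \cite{LH} needs the same step.

There is also a converse, in the spirit of the learnability criterion for partial monitoring in \cite{PS}.

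\begin{proposition}\label{prop:nec}
Consider an agnostic model with binary outcomes. Suppose that $\ell(x,p)-\ell(x',p)$ takes both signs on $K$ for some $x,x'$ (otherwise no feedback is needed). The following are equivalent:
\begin{enumerate}
\item[(i)] $V(T,2)=o(T)$;
\item[(ii)] $p$ is an affine function of $q$ on $K$;
\item[(iii)] some bounded score satisfies $s(x,q)=\ell(x,p)$ for all $x$ and all $(p,q)\in K$.
\end{enumerate}
In case (iii), condition \eqref{eq:compat} holds with $\psi$ the identity.
\end{proposition}

\section{Application to the Square Loss}\label{sec:square}

In this section outcomes and references are binary, $\mathcal X=[0,1]$, and $\ell(x,y)=(x-y)^2$.

\subsection{Known error rates}

Suppose that the reference is wrong with probability $\eta_0$ when $y_t=0$, and with probability $\eta_1$ when $y_t=1$. Let $\gamma:=1-\eta_0-\eta_1>0$. This is the agnostic model $K=\{(p,\eta_0+\gamma p):p\in[0,1]\}$, for which \cite{LH} gives regret $O(\sqrt{T\ln N}/\gamma)$. The behavior of $\Psi$ near zero identifies the constant.

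\begin{theorem}\label{thm:square}
In this model,
\[
V(T,N)\le\frac{\sqrt{1-(\eta_0-\eta_1)^2}}{\gamma}\sqrt{\frac{T\ln N}2}+\frac{3\ln N}{\gamma^2}.
\]
The ratio of $V(T,N)$ to the first term tends to $1$ whenever $N\to\infty$ and $T/\ln N\to\infty$.
\end{theorem}

\subsection{A calibrated expert}

Now let $q_t=\phi(p_t)$ for a known, possibly nonlinear $\phi$, and suppose that some expert forecasts $p_t$ exactly. Thus $K(x)=\{(x,\phi(x))\}$. The score $s(x,b)=(\phi(x)-b)^2$ is $\psi$-compatible when
\begin{equation}\label{eq:link}
\psi\bigl((x-x')^2\bigr)\le(\phi(x)-\phi(x'))^2\qquad\text{for all }x,x'.
\end{equation}

\begin{proposition}\label{prop:cal}
Under \eqref{eq:link}, $V(T,N)\le T\psi^{-1}(\ln N/T)$.
\end{proposition}

For $\psi^{-1}(u)\propto u^\rho$ with $0<\rho\le1$, the regret is therefore $O(T^{1-\rho})$ for fixed $N$, where \eqref{eq:LH} gives $O(T^{1-\rho/2})$.

\section{Unknown error rates}\label{sec:unknown}

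\subsection{Heterogeneous error rates}

We keep the square loss. Let $\hat y_t$ be $y_t$ flipped with a hidden probability $\eta_t$, chosen by nature from a known interval $[\eta_{\min},\eta_{\max}]$ with $\eta_{\max}<1/2$. The model $K$ is the convex hull of the resulting states. For binary forecasts, \cite[Theorem 9]{LH} bounds $\La$ by a multiple of $\min_iL_i$ plus a sublinear term. That multiple exceeds $3+2/(1-2\max_t\eta_t)$. We show that the optimal multiple is
\[
c^*:=\frac{1-\eta_{\min}-\eta_{\max}}{1-2\eta_{\max}} .
\]

\begin{theorem}\label{thm:hetero}
\begin{enumerate}
\item[(a)] For forecasts in $[0,1]$,
\[
0\le V(T,N)-\frac T2\Bigl(1-\frac1{c^*}\Bigr)\le\frac{\sqrt{(T/2)\ln N}}{1-\eta_{\min}-\eta_{\max}} .
\]
\item[(b)] For forecasts in $\{0,1\}$ and any $\eps>0$, some learner guarantees
\[
\E\La\le c^*\min_i\E L_i+\frac{\sqrt{(T/2)\ln N}}{1-2\eta_{\max}}+\eps .
\]
No multiple below $c^*$ is attainable with an additive term $o(T)$, even when $N=2$.
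\end{enumerate}
\end{theorem}

The proof of (b) bounds the gap using a randomized vote that exaggerates the weighted majority. Blanc \cite{Blanc} uses a vote of this kind for malicious noise in batch learning.

\subsection{A perfect expert}

Finally let $\mathcal X=\mathcal Y$ with the zero-one loss, and suppose that some expert is always right. When the outcome is $y$, nature picks the reference law from a compact convex set $Q_y$. Thus $K(x)=\{\delta_x\}\times Q_x$, and $V$ is the minimax expected number of mistakes.

Let $\Hel^2(q,q'):=\sum_b(\sqrt{q(b)}-\sqrt{q'(b)})^2$, and assume that $\Hel^2(q,q')\ge\kappa>0$ whenever $q\in Q_y$, $q'\in Q_{y'}$ and $y\ne y'$. Wu, Grama and Szpankowski \cite{WGS} proved an upper bound $O(\ln^2N/\kappa)$ and a lower bound $\Omega(\ln N/\kappa)$. For binary labels flipped with probability at most $\eta$, the classical bound is $\ln N/(1-2\sqrt{\eta(1-\eta)})$ \cite{BPS}.

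\begin{theorem}\label{thm:perfect}
\begin{enumerate}
\item[(a)] $V(T,N)\le2\ln N/\kappa$. This remains true if the sets $Q_y$ change between rounds and are announced to the learner.
\item[(b)] For binary labels flipped with probability at most $\eta<1/2$, let $C:=\ln2+\eta\ln\eta+(1-\eta)\ln(1-\eta)$. Then $\sup_TV(T,N)\le\ln N/(2C)$, and the ratio of the two sides tends to $1$ as $N\to\infty$.
\end{enumerate}
\end{theorem}

Part (a) needs only the upper-bound method. Part (b) also uses our converse.

\section{Concluding remarks}

For agnostic peer models, one curve determines the optimal regret at every horizon and for every number of experts. Peer calibration is one way of bounding that curve, and the curve remains informative when calibration fails.

Several questions remain. The error $\eps_N$ decays slowly, and we have not tried to find its true order. The sharp constant concerns expected regret against an expert fixed in advance; we do not claim that the tail bound is equally sharp. For models that are not agnostic, our general converse covers only the regime where $\ln N$ is proportional to $T$. Finally, our models constrain each round separately, so they do not exploit an error rate that is unknown but constant.

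\begin{thebibliography}{99}\small
\bibitem{BPS} S. Ben-David, D. P\'al and S. Shalev-Shwartz. Agnostic online learning. \emph{COLT}, 2009.
\bibitem{BK} A. Bhatt and V. Kostina. Prediction with noisy expert advice. \emph{ISIT}, 2024.
\bibitem{Blanc} G. Blanc. Robust learning with optimal error. arXiv:2604.02555, 2026.
\bibitem{CB} N. Cesa-Bianchi, Y. Freund, D. Haussler, D. Helmbold, R. Schapire and M. Warmuth. How to use expert advice. \emph{J. ACM}, 1997.
\bibitem{EH} T. van Erven and P. Harremo\"es. R\'enyi divergence and Kullback--Leibler divergence. \emph{IEEE Trans. Inf. Theory}, 2014.
\bibitem{FRSS} D. Foster, A. Rakhlin, A. Sekhari and K. Sridharan. On the complexity of adversarial decision making. \emph{NeurIPS}, 2022. arXiv:2206.13063.
\bibitem{GHN} O. Gossner, P. Hern\'andez and A. Neyman. Optimal use of communication resources. \emph{Econometrica}, 2006.
\bibitem{HV} T. S. Han and S. Verd\'u. Approximation theory of output statistics. \emph{IEEE Trans. Inf. Theory}, 1993.
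\bibitem{KY} D. Knuth and A. Yao. The complexity of nonuniform random number generation. In \emph{Algorithms and Complexity}, 1976.
\bibitem{Lat} T. Lattimore. Minimax regret for partial monitoring: infinite outcomes and Rustichini's regret. \emph{COLT}, 2022. arXiv:2202.10997.
\bibitem{LG} T. Lattimore and A. Gy\"orgy. Mirror descent and the information ratio. \emph{COLT}, 2021.
\bibitem{LH} Y. Liu and D. Helmbold. Online learning using only peer prediction. arXiv:1910.04382, 2019.
\bibitem{NDRT} N. Natarajan, I. Dhillon, P. Ravikumar and A. Tewari. Learning with noisy labels. \emph{NeurIPS}, 2013.
\bibitem{PS} A. Piccolboni and C. Schindelhauer. Discrete prediction games with arbitrary feedback and loss. \emph{COLT}, 2001.
\bibitem{RM} A. Resler and Y. Mansour. Adversarial online learning with noise. \emph{ICML}, 2019. arXiv:1810.09346.
\bibitem{RV} D. Russo and B. Van Roy. An information-theoretic analysis of Thompson sampling. \emph{JMLR}, 2016.
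\bibitem{Sion} M. Sion. On general minimax theorems. \emph{Pacific J. Math.}, 1958.
\bibitem{WM01} T. Weissman and N. Merhav. Universal prediction of individual binary sequences in the presence of noise. \emph{IEEE Trans. Inf. Theory}, 2001.
\bibitem{WM03} T. Weissman and N. Merhav. On competitive prediction and its relation to rate-distortion theory. \emph{IEEE Trans. Inf. Theory}, 2003.
\bibitem{WGS} C. Wu, A. Grama and W. Szpankowski. Robust online classification: from estimation to denoising. arXiv:2309.01698.
\bibitem{XZ} Y. Xu and A. Zeevi. Bayesian design principles for frequentist sequential learning. \emph{ICML}, 2023.
\end{thebibliography}

\newpage
\section*{Appendix}

\subsection*{Notation and standard facts}

\begin{center}
\begin{tabular}{|c|l|}\hline
Symbol & Meaning\\\hline\hline
$z=(p,q)$ & laws of the outcome and of the reference answer\\
$n$ & $|\mathcal Y|+|\mathcal B|$; states lie in an affine space of dimension $n-2$\\
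$i^*$, $K(x)$ & benchmark expert; states allowed when it forecasts $x$\\
$G$, $I$ & gap and information of a panel\\
$G_c$, $I_\alpha$ & their competitive and R\'enyi versions\\
$\Psi$, $V(T,N)$ & calibration curve; minimax expected regret\\\hline
\end{tabular}
\end{center}

\begin{itemize}
\item[(F1)] $\KL\ge D_{1/2}\ge\Hel^2$, and $D_\rho\ge2\rho\,\mathrm{TV}^2$ for $0<\rho\le1$, where $\mathrm{TV}$ is half the $\ell_1$ distance \cite{EH}. For binary references this gives $I(\nu)\ge2\Var(q)$, with the variance taken over the members of $\nu$.
\item[(F2)] Let $A$ be convex and $P$ compact and convex. If a real function on $A\times P$ is convex and continuous in the first argument, and concave and continuous in the second, then $\inf_A\sup_P=\sup_P\inf_A$ \cite{Sion}.
\item[(F3)] For $c=1$ and fixed $i$, the Hoeffding--Azuma inequality gives $\La-L_i\le\sum_t\Delta_{i,t}+\sqrt{2T\ln(1/\delta)}$ with probability at least $1-\delta$. Indeed, the loss difference in round $t$ lies in $[-1,1]$ and has conditional mean $\Delta_{i,t}$.
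\item[(F4)] A minimum is at most an average, so $G(\nu)\le\sum_{a,j}u_au_j[\ell(x_a,p_j)-\ell(x_j,p_j)]$.
\end{itemize}

\subsection*{Proof for Proposition \ref{prop:upper}}
\begin{proof}
Let $v:=\Gamma(r)-\beta r$. Every panel in the hypothesis satisfies $G_c-\beta I_\alpha\le v$.

\textbf{Step 1.} We show that the infimum of \eqref{eq:obj} is at most $v$. Fix a round and drop $t$. By induction, the weights $w_i$ are positive and sum to at most one. Let $F(\pi,s;i,z)$ be the bracket in \eqref{eq:obj}. It is continuous, convex in $(\pi,s)$ and concave in $z$, and the feasible pairs $(\pi,s)$ form a convex set. By (F2), it suffices to prove $\inf_{\pi,s}\int F\,d\mu\le v$ for each probability measure $\mu$ on the compact set $\{(i,z):z\in K_i\}$.

Let $u_i$ be the $\mu$-probability of index $i$. When $u_i>0$, let $z_i\in K_i$ be the conditional mean state. The members $(x_i,z_i)$ with $u_i>0$ form a panel $\nu$, and concavity gives $\int F\,d\mu\le\sum_iu_iF(\pi,s;i,z_i)$.

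Let $\pi$ be the point mass on a member minimizing $\ell(x_a,\bar p)$. For $\tau\in(0,1)$ set
\[
w_i'(b):=(1-\tau)\frac{u_iq_i(b)}{\bar q(b)}+\frac\tau N,\qquad s_i(b):=\ln\frac{w_i}{w'_i(b)},
\]
reading the first fraction as $0$ if $u_i=0$ or $\bar q(b)=0$. These scores are feasible because $\sum_iw_i'(b)\le1$. Whenever $u_iq_i(b)>0$,
\[
s_i(b)\le\ln\frac{w_i}{u_i}+\ln\frac{\bar q(b)}{q_i(b)}-\ln(1-\tau).
\]
Hence $M_\alpha(s_i,q_i)\le\ln(w_i/u_i)-D_{1-\alpha}(q_i\|\bar q)-\ln(1-\tau)$. Jensen's inequality gives $\sum_iu_i\ln(w_i/u_i)\le0$, so
\[
\int F\,d\mu\le G_c(\nu)-\beta I_\alpha(\nu)-\beta\ln(1-\tau).
\]
Letting $\tau\to0$ proves the claim. Consequently, whenever $z_t\in K_{i,t}$,
\begin{equation}\label{eq:step}
\Delta_{i,t}\le v+\eps/T-\beta M_\alpha(s_{i,t},q_t).
\end{equation}

\textbf{Step 2.} For $\alpha=0$, the quantity $-M_0(s_{i,t},q_t)$ is the conditional mean of $\ln w_{i,t+1}-\ln w_{i,t}$. The logarithms are nonpositive, so we may take expectations in \eqref{eq:step} round by round. This gives
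\[
\E\sum_t\Delta_{i,t}\le Tv+\eps+\beta\ln N=T\Gamma(r)+\eps .
\]

\textbf{Step 3.} For $\alpha>0$, the variable $\exp\bigl(\alpha\sum_t[s_{i,t}(\hat y_t)-M_\alpha(s_{i,t},q_t)]\bigr)$ has mean one. Also $\sum_ts_{i,t}(\hat y_t)=\ln(w_{i,1}/w_{i,T+1})\ge-\ln N$. By Markov's inequality, with probability at least $1-\delta$,
\[
-\sum_tM_\alpha(s_{i,t},q_t)\le\ln N+\alpha^{-1}\ln(1/\delta)=Tr .
\]
Summing \eqref{eq:step} proves (b).
\end{proof}

\subsection*{Proof for Lemma \ref{lem:hel}}
\begin{proof}
Assume $G(\nu)>0$. Apply Carath\'eodory's theorem to the vectors $(z_j,\ell(x_j,p_j),D_{1/2}(q_j\|\bar q))$, which lie in an $n$-dimensional affine space. It reweights $\nu$ onto at most $n+1$ members while preserving $\bar z$, $I_{1/2}$ and the second term of $G$. Deleting members cannot decrease the first term of $G$. So we may assume that $\nu$ has at most $n+1$ members.

Let $a$ attain the minimum in $G(\nu)$, so that $G(\nu)=\sum_ju_j[\ell(x_a,p_j)-\ell(x_j,p_j)]$. Let $j$ index the largest summand. Put $u:=u_j$ and $d(z):=\ell(x_a,p)-\ell(x_j,p)$. Then $u\,d(z_j)\ge G(\nu)/(n+1)>0$, while $d(\bar z)\le0$. The affine function $d$ therefore vanishes at some $z^\circ=\bar z+\lambda(z_j-\bar z)$ with $\lambda\in[0,1)$. Define
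\[
z^\pm:=z^\circ\pm u(z_j-z^\circ).
\]
Both points lie on the segment joining $z_j$ to $\bar z-u(z_j-\bar z)=\sum_{k\ne j}u_kz_k+u\bar z$. Hence they lie in $K$.

Let $\nu'$ have members $(x_j,z^+)$ and $(x_a,z^-)$ with equal weights. Since $d(z^\pm)=\pm u\,d(z_j)$,
\[
G(\nu')=\frac{u\,d(z_j)}2\ge\frac{G(\nu)}{2(n+1)} .
\]
Next use $\KL\le\chi^2$ and $q^\circ\ge(1-\lambda)\bar q$. Summing over the support of $\bar q$,
\[
I(\nu')\le\sum_b\frac{u^2(1-\lambda)^2(q_j(b)-\bar q(b))^2}{q^\circ(b)}\le u^2\sum_b\frac{(q_j(b)-\bar q(b))^2}{\bar q(b)} .
\]
Since $q_j\le\bar q/u$, we have $(\sqrt{q_j}+\sqrt{\bar q})^2\le4\bar q/u$. Thus $I(\nu')\le4u\,\Hel^2(q_j,\bar q)\le4I_{1/2}(\nu)$ by (F1). The lemma follows from $G(\nu')\le\Psi(I(\nu'))$.
\end{proof}

\subsection*{Proof for Lemma \ref{lem:balance}}
\begin{proof}
For $z=(p,q)$, let $\Phi(z):=\min_a\ell(x_a,p)$, with $a$ ranging over the members of $\nu$. Let $h(z)$ be the Shannon entropy of $q$. Both functions are bounded, and
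\[
G(\nu)\le\Phi(\bar z)-\sum_ju_j\Phi(z_j),\qquad I(\nu)=h(\bar z)-\sum_ju_jh(z_j).
\]
By Carath\'eodory's theorem, the mean of the vectors $(z_j,\Phi(z_j),h(z_j))$ is a convex combination of at most $n+1$ of them. So there is a step function $Z:[0,1)\to K$, with at most $n$ jumps, such that
\[
\int Z=\bar z,\qquad G(\nu)\le\Phi(\bar z)-\int\Phi(Z),\qquad I(\nu)=h(\bar z)-\int h(Z).
\]

Split $[0,1)$ recursively into $m$ equal half-open cells. Call a cell \emph{active} if $Z$ is not constant on it. There are at most $n$ active cells at each depth $k\ge1$. Including the root, their total length is therefore at most
\[
\Lambda:=1+n\sum_{k\ge1}m^{-k}=1+\frac n{m-1}.
\]

For a cell $C$, let $z_C\in K$ be the average of $Z$ on $C$. Let $x_C$ be a forecast of $\nu$ attaining $\Phi(z_C)$. If $C$ has children $C_1,\dots,C_m$, let $\nu_C$ be the balanced panel with members $(x_{C_j},z_{C_j})$. It is aligned by construction, and admissible because the model is agnostic. Moreover,
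\[
G(\nu_C)\ge\Phi(z_C)-\frac1m\sum_j\Phi(z_{C_j}),\qquad I(\nu_C)=h(z_C)-\frac1m\sum_jh(z_{C_j}).
\]
The right-hand sides vanish on inactive cells. Multiply by the length $|C|$ and sum over cells of depth less than $k$. The sums telescope, and the averages at depth $k$ equal $Z$ outside a set of measure at most $nm^{-k}$. Letting $k\to\infty$ gives
\[
\sum_{C\text{ active}}|C|\,G(\nu_C)\ge G(\nu),\qquad\sum_{C\text{ active}}|C|\,I(\nu_C)=I(\nu).
\]
Let $\nu'$ equal $\nu_C$ with probability $|C|/\Lambda$ for each active $C$. With the remaining probability, let it consist of $m$ identical members, for which $G=I=0$.
\end{proof}

\subsection*{Proof for Lemma \ref{lem:code}}
\begin{proof}
Nature draws $i^*$ uniformly. In round $t$ it draws an independent copy $\nu_t$ of $\nu$, with members $(x_t^j,z_t^j)$, and independent uniform labels $J_{i,t}\in\{1,\dots,m\}$. Expert $i$ uses the forecast of member $J_{i,t}$, and the state is that of member $J_{i^*,t}$. This obeys the model. We reveal $\nu_t$ and all labels before the learner acts, which can only help it.

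\textbf{Step 1: the posterior stays spread out.} Fix $t$, and let $\mathcal O$ consist of the panels, labels and references of the earlier rounds. Let $Q$ be the alternative law of $\mathcal O$ under which each $\hat y_\tau$ is drawn from $\bar q_\tau$, regardless of the labels. Define
\[
\rho_{i,\tau}:=\frac{q_\tau^{J_{i,\tau}}(\hat y_\tau)}{\bar q_\tau(\hat y_\tau)}\in[0,m],\qquad W_i:=\prod_{\tau<t}\rho_{i,\tau},\qquad\overline W:=\frac1N\sum_iW_i .
\]
Given $i^*=i$, the law of $\mathcal O$ has density $W_i$ with respect to $Q$. Its unconditional density is thus $\overline W$, and the posterior of $i^*$ is $\omega_i=W_i/(N\overline W)$. In particular $\E[1/\overline W]=Q(\overline W>0)\le1$.

Put $\theta:=\eps/(2\ln(em))\in(0,1)$. For $0\le\rho\le m$,
\[
\rho^{1+\theta}-1-(1+\theta)(\rho-1)\le\theta(em)^\theta(\rho\ln\rho-\rho+1).
\]
To see this, note that both sides and their first derivatives vanish at $1$, and that the second derivatives satisfy $\theta(1+\theta)\rho^{\theta-1}\le\theta(em)^\theta/\rho$.

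For $\rho=\rho_{i,\tau}$ we have $\E_Q\rho=1$ and $\E_Q[\rho\ln\rho]=\E I(\nu)$. Since $(em)^\theta=e^{\eps/2}$,
\[
\E\rho_{i^*,\tau}^\theta=\E_Q\rho^{1+\theta}\le1+\theta e^{\eps/2}\,\E I(\nu).
\]
The variables $\rho_{i^*,\tau}$ are independent across rounds, and $(1-\eps)e^{\eps/2}\le1-\eps/2$. Hence $\E W_{i^*}^\theta\le N^{\theta(1-\eps/2)}$. The Cauchy--Schwarz and Jensen inequalities now give
\begin{equation}\label{eq:spread}
\E\sum_i\omega_i^2=\E\,\omega_{i^*}\le\E\,\omega_{i^*}^{\theta/2}\le N^{-\theta/2}\bigl(\E W_{i^*}^\theta\bigr)^{1/2}\bigl(\E\overline W^{-\theta}\bigr)^{1/2}\le N^{-\theta\eps/4}=\frac{\zeta^2}{m^2}.
\end{equation}

\textbf{Step 2: the regret in round $t$.} Given all that the learner knows, $J_{i^*,t}$ equals $j$ with probability $\tilde u_j:=\sum_i\omega_i\mathbf 1\{J_{i,t}=j\}$. Let
\[
U:=m\Bigl(\sum_j(\tilde u_j-1/m)^2\Bigr)^{1/2}.
\]
The new labels are independent and uniform, so $\E U^2\le m^2\,\E\sum_i\omega_i^2$. By \eqref{eq:spread}, $\E U\le\zeta$. Also, $U$ is independent of $\nu_t$.

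Put $d_{aj}:=\ell(x_t^a,p_t^j)-\ell(x_t^j,p_t^j)\in[-1,1]$. Whatever the learner does, its conditional regret is at least $\min_a\sum_j\tilde u_jd_{aj}$. On the other hand, $G(\nu_t)=\min_a\frac1m\sum_jd_{aj}$.

Since $\sum_j|\tilde u_j-1/m|\le U$, the conditional regret is at least $G(\nu_t)-U$. If $\nu_t$ is aligned, then all $d_{aj}\ge0$. The bound $\tilde u_j\ge\max\{1-U,0\}/m$ then shows that the conditional regret is at least $(1-U)G(\nu_t)$. Take expectations and sum over $t$.
\end{proof}

\subsection*{Proof for Lemma \ref{lem:bits}}
\begin{proof}
Let $B:=\lfloor\log_2N\rfloor\ge(\ln N)/2$. Index $2^B$ experts by $\{0,1\}^B$, and let any others copy one of them. Nature draws $i^*$ uniformly from $\{0,1\}^B$. In round $t$ it draws and reveals an independent copy $\nu_t$ of $\nu$ and an independent uniform coordinate $k_t$. Each expert copies the member named by its $k_t$-th bit. The state is that of the member copied by $i^*$.

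Condition on the panels and coordinates. Only rounds with $k_\tau=k$ carry information about bit $k$ of $i^*$, and their references are independent given that bit. Each such round therefore contributes at most $I(\nu_\tau)$ to the mutual information. Averaging, the mutual information between bit $k$ and the history before round $t$ is at most $T\,\E I(\nu)/B\le1/8$.

Let $\tilde u$ be the posterior probability that bit $k_t$ equals one. Pinsker's inequality gives $\E(2\tilde u-1)^2\le1/4$, so $\E|2\tilde u-1|\le1/2$. By alignment, the conditional regret in round $t$ is at least
\[
2\min\{\tilde u,1-\tilde u\}\,G(\nu_t)=(1-|2\tilde u-1|)\,G(\nu_t).
\]
Since $\tilde u$ is independent of $\nu_t$, this has mean at least $\E G(\nu)/2$.
\end{proof}

\subsection*{Proof for Theorem \ref{thm:main}}
\begin{proof}
\textbf{(a)} Apply Proposition~\ref{prop:upper}(a) with $c=1$ and $\Gamma=\Psi$, and let the tolerance tend to zero. This gives the upper bound. By continuity of $\Psi$, it also gives $\limsup V/T\le\Psi(r)$.

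For the other direction, fix $\eps\in(0,1/3)$. By Fact 1, some finitely valued random admissible panel has $\E I\le(1-3\eps)r$ and $\E G\ge(1-3\eps)\Psi(r)-\eps$. Both $G$ and $I$ are continuous in the weights. For a large fixed $m$, we can therefore move all weights to positive multiples of $1/m$ while changing $\E G$ by at most $\eps$ and $\E I$ by at most $\eps r$. Repeating members makes the panels $m$-balanced.

Eventually $(1-2\eps)r\le(1-\eps)\ln N/T$, so Lemma~\ref{lem:code} applies, and $\zeta\to0$ because $N\to\infty$. Hence $\liminf V/T\ge(1-3\eps)\Psi(r)-2\eps$. Let $\eps\to0$.

\textbf{(b)} Put $r:=\ln N/T$. Take any finitely valued random admissible panel with $\E I\le r/16$. Apply Lemma~\ref{lem:balance} with $m=2$ to each of its values, and then apply Lemma~\ref{lem:bits}. Taking the supremum,
\[
V(T,N)\ge\frac{T\,\Psi(r/16)}{2(n+1)}\ge\frac{T\,\Psi(r)}{32(n+1)}.
\]

Now assume $\eps_N<1$, since otherwise nothing remains to be proved. Let $m:=\lceil\ln N\rceil+1$ and $\eps:=6\ln(em)/\sqrt{\ln N}<1$. Then $\zeta=m(em)^{-9/4}\le1/m$. Start from random panels with $\E I\le(1-\eps)r$, and apply Lemma~\ref{lem:balance} followed by the aligned case of Lemma~\ref{lem:code}. This gives
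\[
V(T,N)\ge\frac{1-1/m}{1+n/(m-1)}\,T\,\Psi((1-\eps)r)\ge\Bigl(1-\eps-\frac{n+1}{\ln N}\Bigr)T\,\Psi(r)\ge(1-\eps_N)\,T\,\Psi(r).
\]

\textbf{(c)} Every expert is valid. By Lemma~\ref{lem:hel}, Proposition~\ref{prop:upper}(b) applies with $\alpha=1/2$ and $\Gamma(\cdot)=2(n+1)\Psi(4\,\cdot)$. Use tolerance $1$ and failure probability $\delta/(2N)$. Then $r\le3\ln(2N/\delta)/T$, and Fact 1 gives $\Gamma(r)\le24(n+1)\Psi(\ln(2N/\delta)/T)$. Apply (F3) with the same failure probability, and take a union bound over the $2N$ events.
\end{proof}

\subsection*{Proof for Corollary \ref{cor:LH}}
\begin{proof}
Let $K_{i,t}$ be the set of states for which \eqref{eq:compat} holds in round $t$, for all $a$, with $i$ in place of $i^*$. These sets are compact and convex, and $i^*$ is valid. Take a panel built from them with $G(\nu)\ge0$. By (F4), Jensen's inequality and (F1),
\begin{align*}
\psi(G(\nu))&\le\sum_{a,j}u_au_j[s(x_a,q_j)-s(x_j,q_j)]=\sum_ju_j[s(x_j,\bar q)-s(x_j,q_j)]\\
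&\le\sigma\sum_ju_j\,\mathrm{TV}(q_j,\bar q)\le\sigma\sqrt{\frac{I_\alpha(\nu)}{2(1-\alpha)}} .
\end{align*}
So Proposition~\ref{prop:upper} applies with $\Gamma(r)=\psi^{-1}\bigl(\sigma\sqrt{r/(2(1-\alpha))}\bigr)$. The choice $\alpha=0$ gives the first claim.

For the second, put $A:=\ln N$, $B:=\ln(1/\delta)$ and $\alpha:=\sqrt B/(\sqrt{A+B}+\sqrt B)$. Then
\[
\frac{A+B/\alpha}{1-\alpha}=(\sqrt{A+B}+\sqrt B)^2\le(\sqrt A+2\sqrt B)^2 .
\]
Combine Proposition~\ref{prop:upper}(b) with (F3).
\end{proof}

\subsection*{Proof for Proposition \ref{prop:nec}}
\begin{proof}
If (ii) holds, write $p=\sum_bq(b)\lambda(b)$ on $K$. Then $s(x,b):=\ell(x,0)+\lambda(b)(\ell(x,1)-\ell(x,0))$ satisfies (iii). Corollary~\ref{cor:LH} shows that (iii) implies (i).

Suppose that (ii) fails. The map $(p,q)\mapsto q$ is then not injective on the affine hull of $K$. So this hull contains a direction that changes $p$ and fixes $q$. The affine function $d(z):=\ell(x,p)-\ell(x',p)$ takes both signs on $K$, so it vanishes at a point of the relative interior. It is a nonconstant function of the scalar $p$. Moving slightly both ways along that direction gives states $z^\pm\in K$ with the same $q$ and with $d(z^\pm)=\pm d_0$, where $d_0>0$.

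Let two experts always forecast $x$ and $x'$. Nature picks one of $z^\pm$ by a fair coin, uses it in every round, and makes the better expert the benchmark. The feedback is independent of the coin, so the expected regret is $d_0T/2$. Thus (i) fails.
\end{proof}

\subsection*{Proof for Theorem \ref{thm:square}}
\begin{proof}
Let $v(\theta):=(\eta_0+\gamma\theta)(1-\eta_0-\gamma\theta)$, so that $4v(1/2)=1-(\eta_0-\eta_1)^2$. Fix an admissible panel, and let $\E$ average over its members $(x,(p,q))$. Put $\theta:=\bar p$. Exchanging the two labels if necessary, assume $\theta\le1/2$.

\textbf{Step 1.} With $d:=\min_a|x_a-\theta|$, expanding the square gives
\[
G=\E\bigl[d^2-(x-\theta)^2+2(x-\theta)(p-\theta)\bigr].
\]
For $\xi\ge d$ and any real $\tau$,
\[
d^2-\xi^2+2\xi\tau=2d\tau+\tau^2-(\xi-d-\tau)^2-2d(\xi-d)\le2d\tau+\tau^2 .
\]
If $d\le\theta$, apply this with $\xi=|x-\theta|$ and $\tau=|p-\theta|$. If $d>\theta$, every forecast exceeds $\theta$; apply it with $\xi=x-\theta$ and $\tau=p-\theta$, which has mean zero. In both cases,
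\[
G\le2\theta\,\E|p-\theta|+\Var(p).
\]

\textbf{Step 2.} The function $\xi(1-\xi)$ is $1$-Lipschitz on $[0,1]$. So for $q\neq\bar q$,
\[
\KL(q\|\bar q)=\int_{\bar q}^q\frac{q-\xi}{\xi(1-\xi)}\,d\xi\ge\frac{(q-\bar q)^2}{2(v(\theta)+|q-\bar q|)} .
\]
Solving the quadratic inequality and averaging gives $\E|q-\bar q|\le\sqrt{2v(\theta)I}+2I$. Also $q-\bar q=\gamma(p-\theta)$, and $\Var(q)\le I/2$ by (F1).

Since $v$ is concave and $v(1)\ge0$, we have $v(\theta)\le2(1-\theta)v(1/2)$. Hence $4\theta^2v(\theta)\le8\theta^2(1-\theta)v(1/2)\le v(1/2)$. Combining these bounds with Step 1,
\[
G\le\frac{\sqrt{2v(1/2)\,I}}\gamma+\frac{3I}{\gamma^2}.
\]
The right-hand side is concave and increasing in $I$, so it bounds $\Psi$. Theorem~\ref{thm:main}(a) gives the upper bound.

\textbf{Step 3.} Give equal weight to forecast $0$ with $p=1/2-\tau$ and to forecast $1$ with $p=1/2+\tau$. Then $G=\tau$, and $I=(1+o(1))\gamma^2\tau^2/(2v(1/2))$ as $\tau\to0$. Hence $\Psi(r)\ge(1-o(1))\sqrt{2v(1/2)r}/\gamma$ as $r\to0$. Theorem~\ref{thm:main}(b) gives the matching lower bound.
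\end{proof}

\subsection*{Proof for Proposition \ref{prop:cal}}
\begin{proof}
In an admissible panel, $p_j=x_j$ and $q_j=\phi(x_j)$. By (F4), \eqref{eq:link}, concavity of $\psi^{-1}$ and (F1),
\[
G\le\sum_{a,j}u_au_j(x_a-x_j)^2\le\psi^{-1}(2\Var(q))\le\psi^{-1}(I).
\]
Thus $\Psi\le\psi^{-1}$, and Theorem~\ref{thm:main}(a) applies.
\end{proof}

\subsection*{Proof for Theorem \ref{thm:hetero}}
\begin{proof}
Put $\gamma:=1-2\eta_{\max}$, $\gamma':=1-2\eta_{\min}$ and $c:=c^*=(\gamma+\gamma')/(2\gamma)$. At error rate $\eta$ we have $2q-1=(1-2\eta)p-(1-2\eta)(1-p)$. Therefore
\begin{equation}\label{eq:strip}
(\gamma+\gamma')p-\gamma'\le2q-1\le(\gamma+\gamma')p-\gamma .
\end{equation}
These inequalities are linear, so they hold on all of $K$.

\textbf{Step 1: both lower bounds.} Let the experts forecast the constants $0$ and $1$, with duplicates if $N>2$. Nature draws a fair bit $\beta_0$. In each round, independently, it does the following.
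\begin{itemize}
\item With probability $\gamma'/(\gamma+\gamma')$, it sets $y_t=\beta_0$ and $\eta_t=\eta_{\max}$.
\item Otherwise it sets $y_t=1-\beta_0$ and $\eta_t=\eta_{\min}$.
\end{itemize}
For either value of $\beta_0$, the references are independent fair bits. Every learner thus has expected loss $T/2$. The expert that forecasts $\beta_0$ has expected loss $T\gamma/(\gamma+\gamma')=T/(2c)$. This proves the lower bounds in (a) and (b).

\textbf{Step 2: the upper bound in (a).} For the square loss, (F4) reads $G\le2\,\mathrm{Cov}(x,p)$. Since $\Var(x)\le1/4$, this is at most $\sqrt{\Var(p)}$. By \eqref{eq:strip}, $p$ differs from $\frac12+\frac{2q-1}{\gamma+\gamma'}$ by at most $\frac{\gamma'-\gamma}{2(\gamma+\gamma')}=\frac12(1-\frac1c)$. The triangle inequality for standard deviations and (F1) give
\[
G\le\frac12\Bigl(1-\frac1c\Bigr)+\frac{\sqrt{2I}}{\gamma+\gamma'} .
\]
Apply Proposition~\ref{prop:upper}(a), with its multiplier set to $1$.

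\textbf{Step 3: the upper bound in (b).} By Proposition~\ref{prop:upper}(a), it suffices to prove $G_c\le\sqrt{I/2}/\gamma$. If all members make the same forecast, then $G_c\le0$. Otherwise merge members with equal forecasts by averaging their states. This preserves $G_c$ and, by convexity of $\KL$, does not increase $I$.

We are left with forecast $1$ in state $(1-e_1,q_1)$ with weight $w$, and forecast $0$ in state $(e_0,q_0)$ with weight $1-w$. By symmetry, assume $w\ge1/2$. From \eqref{eq:strip},
\[
\xi:=1-c(e_0+e_1)\le\frac{q_1-q_0}\gamma .
\]
Let $\lambda:=\min\{1,c(2w-1)\}$. Forecasting $1$ with probability $(1+\lambda)/2$ shows that
\[
G_c\le w\Bigl[\frac{1-\lambda}2-(c-\lambda)e_1\Bigr]+(1-w)\Bigl[\frac{1+\lambda}2-(c+\lambda)e_0\Bigr].
\]
If $\lambda=c(2w-1)$, then $w(c-\lambda)=(1-w)(c+\lambda)=2cw(1-w)$. The right-hand side then equals
\[
2w(1-w)\,\xi-\tfrac12(c-1)(2w-1)^2 .
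\]
Otherwise $\lambda=1<c(2w-1)$, so $w(c-1)\ge(1-w)(c+1)$. The right-hand side is then at most $(1-w)[1-(c+1)(e_0+e_1)]\le(1-w)\xi$.

In both cases $G_c\le2w(1-w)|q_1-q_0|/\gamma$. By (F1), $I\ge2w(1-w)(q_1-q_0)^2$. Together with $w(1-w)\le1/4$, this gives $G_c\le\sqrt{I/2}/\gamma$.
\end{proof}

\subsection*{Proof for Theorem \ref{thm:perfect}}
\begin{proof}
\textbf{(a)} The mean squared distance between two independent copies of a random vector is at most twice its mean squared distance from any fixed point. Apply this to the vectors $\sqrt{q_j}$ and the point $\sqrt{\bar q}$. With (F4) and (F1),
\[
G\le\sum_{a,j}u_au_j\mathbf 1\{x_a\ne x_j\}\le\frac1\kappa\sum_{a,j}u_au_j\Hel^2(q_a,q_j)\le\frac2\kappa\sum_ju_j\Hel^2(q_j,\bar q)\le\frac{2I}\kappa .
\]
Now use Proposition~\ref{prop:upper}(a), which allows the sets to depend on the round.

\textbf{(b)} As in the previous proof, merge members with equal forecasts. If only one forecast occurs, then $G=0$. Otherwise let forecast $1$ have weight $w$. Then $G=\min\{w,1-w\}$, and the two reference laws satisfy $q_0\le\eta$ and $q_1\ge1-\eta$.

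The affine map sending $q_0$ to $\eta$ and $q_1$ to $1-\eta$ has slope in $(0,1]$ and maps $[0,1]$ into itself. It therefore describes a random post-processing of the reference. By the data processing inequality, $I$ is at least the mutual information across a binary symmetric channel with error $\eta$ and input law $w$. That quantity is concave in $w$, vanishes at $0$ and $1$, and equals $C$ at $1/2$. Hence $I\ge2CG$, and so $\Psi(r)\le r/(2C)$.

The panel with $w=1/2$, $q_0=\eta$ and $q_1=1-\eta$ shows that $\Psi(C)=1/2$. Theorem~\ref{thm:main}(a) now gives the upper bound for every $T$. With $T=\lceil\ln N/C\rceil$, it also gives $V(T,N)=(1-o(1))\ln N/(2C)$.
\end{proof}

\end{document}
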